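# On the Exact Efficiency Constant of Retrospective Approximation for Stochastic Root Finding and Simulation Optimization

Claude

*Autonomous unpublished manuscript*

Retrospective approximation (RA) solves sample-path problems of growing sample size to shrinking error tolerances. It is known which sample sizes and tolerances keep the product of work and squared error bounded. We ask how small that product can be. We consider smooth sample paths and nested samples, allow any solver and any adaptive choice of tolerances and nondecreasing sample sizes, and take the worst case over problems of all dimensions. We express the answer in units of the variance constant of the exact sample-path solution. For root finding, when the sample paths are fixed-point residuals of $r$-contractions, the smallest asymptotic product of work and mean squared error is $(1+r)/(1-r)$. It is attained by one fixed-point step per iteration and sample sizes that grow by the factor $1/r$. For optimization with observed gradients, Hessian eigenvalues in $[1,\kappa]$, and a known budget, it is the value of an explicit variational problem, asymptotic to $(3\sqrt3/4)\sqrt\kappa$. For large $\kappa$, every nearly optimal deterministic schedule has a squared-hyperbolic-secant profile, so growth by a fixed factor per step is not optimal. Adaptivity improves neither constant.

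*Subject classifications:* simulation: efficiency; programming: stochastic.

## 1. Introduction and Motivation

In the stochastic root-finding problem (SRFP) and the simulation-optimization problem (SOP), one seeks a zero or a minimizer $x^*$ of a function that a simulation can only estimate. RA replaces the function by a sample average, solves the resulting problem approximately, enlarges the sample, and resumes from the point reached.

Pasupathy (2010) judges the sample sizes $m_k$ and tolerances $\epsilon_k$ by the product $W_k\|X_k-x^*\|^2$, where $X_k$ is the $k$th solution and $W_k$ counts the simulation calls so far. For a linearly convergent solver, he shows that $m_k=\lceil cm_{k-1}\rceil$ and $\epsilon_k=K/\sqrt{m_k}$ keep this product bounded in probability. His analysis leaves $c$ and $K$ open, and he suggests adjusting the parameters during the run.

Boundedness does not distinguish between two procedures whose costs differ a hundredfold. This leads to three questions.

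—What is the least value of the product, when the solver, the sample sizes, and the tolerances are all ours to choose?

—Which choices attain it? In particular, is geometric growth the right law?

—Can parameters that react to the data do better than parameters fixed in advance?

### 1.1. Contributions

Our results concern nested samples, nondecreasing sample sizes, and the worst case over the two smooth problem classes of §2, in which the dimension is unrestricted.

1. We determine the least asymptotic product of work and mean squared error (Theorem 5). In units of the variance constant $\sigma^2$, it is $(1+r)/(1-r)$ for SRFPs. For SOPs it is a number $C(\kappa)$, defined in (3), that satisfies
$$(1-1/\kappa)^2\,\tfrac{3\sqrt3}{4}\sqrt\kappa\;\le\; C(\kappa)\;\le\;\tfrac{3\sqrt3}{4}\sqrt\kappa .$$

2. We construct procedures that attain these constants. For SRFPs, the growth factor is $c=1/r$ and the root-mean-square tolerance has $K=\sigma\sqrt r$. For SOPs, a momentum method that knows its budget comes arbitrarily close to $C(\kappa)$.

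3. We show that nearly optimal deterministic schedules have essentially one shape (Theorem 6). It is geometric for SRFPs and, for large $\kappa$, S-shaped for SOPs.

4. The lower bound covers randomized and adaptive procedures, and needs a dimension only proportional to the number of solver steps (Theorem 1). Since deterministic schedules match it, adaptivity does not improve the worst-case constant.

### 1.2. Organization

Section 2 sets up the problem and §3 reviews related work. We prove lower bounds in §4 and attain them in §5. Section 6 discusses the restrictions, §7 gives an example, and §8 concludes. Two proofs are in the appendix.

## 2. Problem Statements and Notation

A simulation call at $x\in\mathbb R^q$ with random input $\omega$ returns $Y(x,\omega)\in\mathbb R^q$. We seek the zero $x^*$ of $g(x)=\mathrm E[Y(x,\omega)]$. Samples are *nested*: there is one i.i.d. sequence $\omega_1,\omega_2,\dots$, and
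$$\bar y_m(x)=\frac1m\sum_{i\le m}Y(x,\omega_i).$$
Put $H=\nabla g(x^*)$, $\zeta_i=-H^{-1}Y(x^*,\omega_i)$, and $\bar\zeta_m=m^{-1}\sum_{i\le m}\zeta_i$.

Fix $\sigma,R>0$ and $B\ge2$. We assume throughout that
$$\|x^*\|\le R,\qquad \mathrm E\|\zeta_1\|^2\le\sigma^2,\qquad \mathrm E\|\zeta_1\|^4\le B^4\sigma^4,$$
and that every Jacobian $\nabla Y(\cdot,\omega)$ is $B$-Lipschitz in operator norm. Each of the following classes contains problems of every dimension.

*SRFP class.* Every map $x\mapsto x-Y(x,\omega)$ is Lipschitz with constant $r\in(0,1)$. Put $\varrho=r$ and $\gamma^\circ=1$.

*SOP class.* Every $Y(\cdot,\omega)$ is the gradient of a sample objective whose Hessians have eigenvalues in $[1,\kappa]$, where $\kappa>1$. Put $\varrho=(\kappa-1)/(\kappa+1)$ and $\gamma^\circ=2/(\kappa+1)$.

In both classes $x-\gamma^\circ\bar y_m(x)$ is a $\varrho$-contraction, so $\bar y_m$ has a unique zero $X^*(m)$. To first order $X^*(m)-x^*=\bar\zeta_m$. The constant would therefore be $\sigma^2$ if a sample-path problem could be solved for the price of one evaluation.

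An *RA procedure* works in steps $t=1,2,\dots$. At step $t$ it chooses a sample size $m_t\ge m_{t-1}$ and a point $x_t$, observes $\bar y_{m_t}(x_t)$, and reports a point $X_t$. Its work is $W_t=m_1+\dots+m_t$, and $m_t=0$ for $t\le0$. Every choice may be randomized and may depend on all earlier observations.

The procedure also learns, at no cost, the distance $\|X_t-X^*(m_t)\|$, the total sample variance of the outputs at $x_t$, and, for SOPs, the sample objective value at $x_t$. An RA iteration is a run of steps with one sample size. The definition thus covers exact tolerance tests, line searches, finite differences, quasi-Newton updates, and averaging of retrospective solutions.

Let $\mathcal R(W)$ be the infimum, over RA procedures that stop with work at most $W$, of the supremum over the class of $\mathrm E\|X-x^*\|^2$, where $X$ is the last report. In proofs we choose the unit of length so that $\sigma=1$.

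## 3. Abbreviated Literature Review

RA, with nested or independent samples, is due to Chen and Schmeiser (2001). Conditions for the best *rate* appear in Pasupathy (2010), Royset and Szechtman (2013), Pasupathy et al. (2018), and Newton et al. (2021). Polak and Royset (2008) choose a schedule by optimizing an error bound for a given linearly convergent solver. Geometric growth is the usual prescription, from Byrd et al. (2012) to Curtis et al. (2026).

For nested training sets, Daneshmand et al. (2016) and Mokhtari and Ribeiro (2017) reach statistical accuracy with work proportional to the final sample size. The latter obtain a factor of order $\sqrt\kappa$ by acceleration, which is the closest result to ours. Scaman et al. (2023) bound the minimax risk for oracles that reuse data, up to constant or logarithmic factors. None of these papers determines the optimal constant over solvers and schedules.

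Exact worst-case constants are known for deterministic problems (Nemirovski 1992, Drori and Taylor 2022, Park and Ryu 2022) and for stochastic gradient descent with fresh noise (Grimmer and Shen 2026).

We borrow several ideas. Chain-structured hard problems are standard in deterministic lower bounds, and random rotations confine general algorithms to Krylov spaces in Chewi et al. (2023). Allocating samples by the Cauchy–Schwarz inequality is familiar from multilevel Monte Carlo (Giles 2008). Certifying an extremal tridiagonal matrix by its eigenvectors resembles Boyd et al. (2006). Our solver is the heavy-ball method of Polyak (1964), with coefficients read from a recurrence in reverse order, as in the duality of Kim et al. (2023).

## 4. Lower Bounds on Work Times Squared Error

A replication added $j$ steps before the end influences the answer through only $j+1$ evaluations. The hard problems below make this delay costly.

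A *chain* of length $D$ is a $D\times D$ matrix $J$, indexed from $0$, and a positive unit vector $a$, such that $J_{ij}=0$ for $i>j+1$ and $Ja$ is a multiple of the first coordinate vector $e_0$. For the SRFP class we require $\|I-J\|\le r$. For the SOP class we require $J$ to be symmetric with eigenvalues in $[1,\kappa]$. The *value* of the chain is $(\sum_ja_j)^2$.

**Theorem 1.** *Fix a chain and $\delta\in(0,1)$, and put $m^\circ=\sigma^2/R^2$. There is a constant $L=L(D,\delta)$ such that, for every $T$, some dimension $q\le LT$ has the following property. For every RA procedure on $\mathbb R^q$, the class contains an affine problem with Gaussian noise on which, with probability at least $1-\delta$,*
$$\|X_t-x^*\|^2\;\ge\;(1-\delta)\sigma^2\sum_{j<D}\frac{a_j^2}{m_{t-j}+m^\circ}\;\ge\;(1-\delta)\sigma^2\,\frac{(\sum_ja_j)^2}{W_t+Dm^\circ}\quad\text{for all }t\le T.\tag{1}$$

**Proof.** See the appendix. □

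The bound holds for the realized sample sizes, however they were chosen. It remains to find chains of large value.

### 4.1. SRFP Context

Let $S$ be the shift with $Se_j=e_{j+1}$ for $j<D-1$ and $Se_{D-1}=0$. Take $J=I-rS$ and $a\propto(1,r,\dots,r^{D-1})$. This is a chain, and its value is
$$\frac{1+r}{1-r}\cdot\frac{1-r^D}{1+r^D}\;\longrightarrow\;\frac{1+r}{1-r}\qquad(D\to\infty).\tag{2}$$

### 4.2. SOP Context

For a real sequence with $u_0=0$, put
$$f_j=u_{j+1}+u_j,\qquad h_j=u_{j+1}-u_j,\qquad y_j=1+f_j^2-\kappa h_j^2 .$$
Call $u$ *feasible* if every $y_j$ is positive, and define
$$C(\kappa)=\inf_{u\text{ feasible}}\ \sum_{j\ge0}\frac1{y_j}.\tag{3}$$

A second set of coordinates is useful. Let $c_0=(\kappa+1)/(\kappa-1)$, $c_1=\sqrt{c_0^2-1}$, and $w_j=2u_j\sqrt{\kappa/(\kappa-1)}$. Define $s_j$ by the first equation below; expanding the squares gives the second:
$$w_{j+1}=c_0w_j+c_1s_j,\qquad y_j=1+w_j^2-s_j^2.\tag{4}$$

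**Theorem 2 (SOP).** *(i) We have $(1-1/\kappa)^2\frac{3\sqrt3}4\sqrt\kappa\le C(\kappa)\le\frac{3\sqrt3}4\sqrt\kappa$. The upper bound holds for a feasible sequence with*
$$1/y_j=\tfrac32\operatorname{sech}^2\big((j+\tfrac12)\tau\big),\qquad\text{where }\tanh(\tau/2)=1/\sqrt{3\kappa}.\tag{5}$$
*(ii) There are chains whose values tend to $C(\kappa)$.*

**Proof.** *Part (i), upper bound.* Take $u_j=\sinh(j\tau)/(2\cosh(\tau/2))$. Then $f_j=\sinh((j+\frac12)\tau)$ and $h_j=\tanh(\tau/2)\cosh((j+\frac12)\tau)$, which gives (5). Moreover,
$$\tanh((j+1)\tau)-\tanh(j\tau)=\frac{\sinh\tau}{\cosh^2((j+\frac12)\tau)+\sinh^2(\tau/2)}\ge2\tanh(\tau/2)\operatorname{sech}^2\big((j+\tfrac12)\tau\big).$$
Summing over $j$ gives $\sum1/y_j\le\frac32\cdot\frac12\sqrt{3\kappa}$.

*Part (i), lower bound.* Let $u$ be feasible with a finite sum, and put $\ell_j=\sqrt{1+f_j^2}$. Feasibility means $\sqrt\kappa|h_j|<\ell_j$. Because $\theta(1-\theta^2)\le2/(3\sqrt3)$ on $[0,1]$,
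$$\frac1{y_j}\ge\frac{3\sqrt3}2\sqrt\kappa\,\frac{|h_j|}{\ell_j^3}.$$
The interval between $2u_j$ and $2u_{j+1}$ has midpoint $f_j$ and half-length $|h_j|$. By convexity, $\sqrt{1+(f_j+v)^2}\ge\ell_j+vf_j/\ell_j$. The integral of $(1+x^2)^{-3/2}$ over this interval is therefore at most
$$\frac{2|h_j|\ell_j}{(\ell_j^2-h_j^2)^2}\le\frac{2|h_j|}{\ell_j^3(1-1/\kappa)^2}.$$
Since $y_j\to\infty$, we have $|f_j|\to\infty$. So the intervals cover a half-line starting at $0$, over which the integral is $1$. The lower bound follows.

*Part (ii).* Let $C_D$ be the minimum of $\sum_{j<D}1/y_j$ over $u_1,\dots,u_D$ with $y_0,\dots,y_{D-1}>0$. By (4), these constraints bound each $|w_j|$ by a number depending only on $j$ and $\kappa$. The objective blows up at the boundary, so the minimum is attained. Clearly $C_D\le C_{D+1}\le C(\kappa)$. A coordinatewise limit of minimizers has $y_j\ge1/C(\kappa)$ and sum at most $\lim C_D$. Hence $C_D\uparrow C(\kappa)$.

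Fix $D>C(\kappa)$, so that $u=0$ is not a minimizer. Replacing every $s_j$ by $|s_j|$ decreases no $y_j$, so choose a minimizer with all $s_j\ge0$. Put $b_j=1/y_j$ and
$$F_j=\tfrac12b_j^2(\kappa h_j+f_j)\quad(j<D),\qquad F_D=0.$$
Stationarity in $u_{j+1}$ says that $F_{j+1}=\frac12b_j^2(\kappa h_j-f_j)$. Thus
$$F_j-F_{j+1}=b_j^2f_j,\qquad F_j+F_{j+1}=\kappa b_j^2h_j\qquad(0\le j<D).\tag{6}$$

If $u_j=u_{j+1}=0$ with $j+1<D$, then $F_{j+1}=0$, which forces $u_{j+2}=0$. As $u\ne0$, we conclude that $u_1>0$. By (4), $u$ is then strictly increasing, and $f_j,h_j,F_j>0$ for $j<D$.

With $f_{-1}=h_{-1}=0$, we have $f_j-f_{j-1}=h_j+h_{j-1}>0$. Set $k_j=F_j/(h_j+h_{j-1})$ for $j<D$, and $k_D=0$. Define a symmetric tridiagonal matrix $\Lambda$ by
$$(\Lambda\phi)_j=k_j(\phi_j-\phi_{j-1})-k_{j+1}(\phi_{j+1}-\phi_j),\qquad\phi_{-1}=0,$$
and let $J=\operatorname{diag}(b)^{-1}\Lambda\operatorname{diag}(b)^{-1}$.

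By (6), $(b_jf_j)_j$ is an eigenvector of $J$ with eigenvalue $1$, and $((-1)^jb_jh_j)_j$ is an eigenvector with eigenvalue $\kappa$. The off-diagonal entries of $J$ are negative. By the Perron–Frobenius theorem, a positive eigenvector belongs to the smallest eigenvalue and an alternating one to the largest. The spectrum therefore lies in $[1,\kappa]$. Also $Jb=(k_0/b_0)e_0$, so $J$ and $a=b/\|b\|$ form a chain.

Finally, stationarity under scaling of $u$ gives $\sum_{j<D}(y_j-1)/y_j^2=0$. Hence $\sum b_j^2=\sum b_j=C_D$, and the value of the chain is $(\sum b_j)^2/\sum b_j^2=C_D$. □

## 5. Choosing the Solver, Sample Sizes, and Tolerances

All our procedures have deterministic sample sizes and the form
$$v_t=\beta_tv_{t-1}+\bar y_{m_t}(X_{t-1}),\qquad X_t=X_{t-1}-\gamma_tv_t,\qquad X_0=v_0=0.\tag{7}$$
For a run of $T$ steps it is convenient to count backward. Write $n_j=m_{T-j}$, and let $\beta^{(j)},\gamma^{(j)}$ be the coefficients of step $T-j$. Define polynomials by $P_0=1$ and
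$$P_{j+1}(\lambda)=P_j(\lambda)+\beta^{(j-1)}\big(P_j(\lambda)-P_{j-1}(\lambda)\big)-\gamma^{(j)}\lambda P_j(\lambda),\tag{8}$$
where the middle term is absent for $j=0$.

**Lemma 1.** *Suppose that $m_t\varrho^t$ stays between two positive constants, and that $(\beta_t,\gamma_t)=(0,\gamma^\circ)$ except in a fixed number of final steps, whose coefficients are fixed. Then, uniformly over the class,*
$$X_T-x^*=\bar\zeta_{n_0}+\sum_{j=1}^{T-1}P_j(H)(\bar\zeta_{n_j}-\bar\zeta_{n_{j-1}})+O(T/m_T)\quad\text{in }L^2.$$
*Also, $X^*(m)-x^*=\bar\zeta_m+O(1/m)$ in $L^2$.*

**Proof.** See the appendix. □

Let $V$ be the covariance of $\zeta_1$. Since $\operatorname{Cov}(\bar\zeta_m,\bar\zeta_{m'})=V/\max(m,m')$, the main terms in Lemma 1 are uncorrelated. Therefore
$$\mathrm E\|X_T-x^*\|^2=\frac{\operatorname{tr}V}{n_0}+\sum_{j=1}^{T-1}\Big(\frac1{n_j}-\frac1{n_{j-1}}\Big)\operatorname{tr}\big(P_j(H)VP_j(H)^{\mathsf T}\big)+o(1/m_T).\tag{9}$$
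Up to $o(1/m_T)$, the sum over $j$ alone equals $\mathrm E\|X_T-X^*(m_T)\|^2$. Its $j$th term is $O(\varrho^j/m_T)$, so limits may be taken term by term.

### 5.1. SRFP Context

**Theorem 3 (SRFP).** *Fix an integer $N\ge1$, and put $c=r^{-N}$, $M_0=1$, and $M_k=\lceil cM_{k-1}\rceil$. In iteration $k$, take $N$ steps $X\leftarrow X-\bar y_{M_k}(X)$. Then, uniformly over the class as $k\to\infty$,*
$$\mathrm E\big[W_{kN}\|X_{kN}-x^*\|^2\big]\le N\,\frac{c+1}{c-1}\,\sigma^2+o(1),\qquad \mathrm E\|X_{kN}-X^*(M_k)\|^2\le\frac{\sigma^2+o(1)}{cM_k}.$$
*For $N=1$, the first constant is $\sigma^2(1+r)/(1-r)$.*

**Proof.** The sequence $M_kc^{-k}$ converges to a positive limit, so Lemma 1 applies and $W_{kN}/M_k\to Nc/(c-1)$. Here $P_j(H)=(I-H)^j$ has norm at most $r^j$, and only the indices $j=iN$ contribute to the sum in (9). That sum, multiplied by $M_k$, is asymptotically at most $\sum_{i\ge1}c^{-2i}(c^i-c^{i-1})=1/c$. Both claims follow. □

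To meet a prescribed budget $W$, we use the following rule. Let $\alpha_0\ge\alpha_1\ge\dots>0$ satisfy $\alpha_{j+1}=\varrho\alpha_j$ for all large $j$, and let $A=\sum\alpha_j$. Put
$$T=\lceil\log W/\log(1/\varrho)\rceil,\qquad n_j=\lceil(W-T)\alpha_j/A\rceil\quad(0\le j<T).\tag{10}$$
The work is at most $W$, and Lemma 1 applies. For SRFPs, take $\alpha_j=r^j$ and the same fixed-point steps. The computation above with $N=1$ then gives
$$\limsup_{W\to\infty}W\mathcal R(W)\le\sigma^2\frac{1+r}{1-r}.\tag{11}$$

### 5.2. SOP Context

Each feasible sequence in (3) yields both a schedule and a solver.

**Theorem 4 (SOP).** *Let $u$ be feasible with $\Sigma=\sum1/y_j<\infty$, and let $\delta>0$. There is a procedure of the form (7), (10) whose mean squared error, uniformly over the class, is at most $(\Sigma+\delta+o(1))\sigma^2/W$. If $y_j$ is nondecreasing, the procedure can be chosen so that $\sum_j|\alpha_j-1/y_j|\le\delta$.*

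**Proof.** *Step 1: admissible lists.* Given positive numbers $\alpha_0,\dots,\alpha_D$, run the recursion
$$w_0=0,\qquad s_j=\sqrt{1+w_j^2-1/\alpha_j},\qquad w_{j+1}=c_0w_j+c_1s_j.\tag{12}$$
Call the list *admissible* if no radicand is negative. Any list with $\alpha_j\ge1/y_j$ is admissible. Indeed, by induction its $w_j$ and $s_j$ dominate the absolute values of those in (4).

Suppose two neighboring entries satisfy $\alpha<\alpha'$, with $\alpha$ first. We claim that exchanging them preserves admissibility. Let $w$ be the state before them, and put
$$s=\sqrt{1+w^2-1/\alpha}\;\le\;s'=\sqrt{1+w^2-1/\alpha'},\qquad E(\theta)=(c_0w+c_1\theta)^2-w^2 .$$
The second radicand is $s'^2+E(s)$ before the exchange, and $s^2+E(s')\ge0$ after it. The exchange changes the state after the pair by
$$c_0c_1(s'-s)+c_1\Big(\sqrt{s^2+E(s')}-\sqrt{s'^2+E(s)}\Big)\ge c_1(c_0-1)(s'-s)\ge0,$$
where we used $E(s')\ge E(s)\ge0$. Later radicands can therefore only increase, which proves the claim.

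*Step 2: the schedule.* For an integer $D\ge1$, put $\eta=(1+\varrho)/(\varrho y_D)$. Let $\alpha_0\ge\dots\ge\alpha_{D-1}$ be the numbers $\eta+1/y_j$, $j<D$, in sorted order. Put $\alpha^\dagger=\alpha_{D-1}\varrho/(1+\varrho)$, which is at least $1/y_D$. By Step 1, the list $\alpha_0,\dots,\alpha_{D-1},\alpha^\dagger$ is admissible.

The schedule itself continues geometrically, with $\alpha_j=\alpha_{D-1}\varrho^{j-D+1}$ for $j\ge D$. Its total mass satisfies
$$A\le\Sigma+D\eta+\frac{\varrho}{1-\varrho}\Big(\frac\Sigma D+\eta\Big).$$
Summability gives $\liminf D/y_D=0$. So some $D$ makes $A\le\Sigma+\delta$ and, when $y_j$ is nondecreasing, $\sum_j|\alpha_j-1/y_j|\le\delta$.

*Step 3: the solver.* Take $w_j,s_j$ from (12) for the admissible list just built. Since $y_0\le1$, we have $\alpha_0>1$ and $s_0>0$. Put $z_0=0$ and $z_{j+1}=c_0s_j+c_1w_j>0$. Then $z_{j+1}^2-w_{j+1}^2=s_j^2-w_j^2$, and so
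$$z_j^2-s_j^2=\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\quad(1\le j<D),\qquad z_D^2-s_D^2=\frac1{\alpha^\dagger}-\frac1{\alpha_{D-1}}=\frac1{\varrho\,\alpha_{D-1}}.\tag{13}$$

Let $x=c_0-2\lambda/(\kappa-1)$, which lies in $[-1,1]$ for $\lambda\in[1,\kappa]$. Starting from $P_0=1$ and $Q_0=0$, define polynomials in $\lambda$ by
$$z_{j+1}P_{j+1}=xs_jP_j-(1-x^2)Q_j,\qquad Q_{j+1}=s_jP_j+xQ_j\qquad(j<D).$$
At $\lambda=0$, induction gives $P_j=1$ and $Q_j=w_j/c_1$. Eliminating $Q_j$ gives
$$z_{j+1}P_{j+1}=x(s_j+z_j)P_j-s_{j-1}P_{j-1},\qquad s_{-1}=0.$$
Because every $P_j(0)=1$, this is recurrence (8) with
$$\gamma^{(j)}=\frac{2(s_j+z_j)}{(\kappa-1)z_{j+1}}\quad(j<D),\qquad\beta^{(j)}=\frac{s_j}{z_{j+2}}\quad(j<D-1).$$
Use these coefficients, with $\beta^{(j)}=0$ for $j\ge D-1$ and $\gamma^{(j)}=\gamma^\circ$ for $j\ge D$.

*Step 4: the error.* Direct expansion shows that
$$z_{j+1}^2P_{j+1}^2+(1-x^2)Q_{j+1}^2=s_j^2P_j^2+(1-x^2)Q_j^2.$$
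Telescoping gives, for $\lambda\in[1,\kappa]$,
$$\sum_{j=1}^D(z_j^2-s_j^2)P_j^2\le s_0^2=1-1/\alpha_0.$$
For $j\ge D$ we have $|P_j|\le\varrho^{j-D}|P_D|$, and hence
$$\sum_{j\ge D}\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)P_j^2\le\frac{P_D^2}{\varrho\,\alpha_{D-1}}.$$
Combining the last two displays with (13),
$$\frac1{\alpha_0}+\sum_{j\ge1}\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)P_j(\lambda)^2\le1\qquad(1\le\lambda\le\kappa).$$
The matrix $H$ is symmetric, so we may evaluate (9) in its eigenbasis. Since $n_j/W\to\alpha_j/A$, we obtain $W\,\mathrm E\|X_T-x^*\|^2\le A+o(1)$. □

### 5.3. The Exact Constants and a Specific Recommendation

**Theorem 5.** *As $W\to\infty$, $W\mathcal R(W)\to C\sigma^2$, where $C=(1+r)/(1-r)$ for the SRFP class and $C=C(\kappa)$ for the SOP class.*

**Proof.** A procedure with budget $W$ takes at most $W$ steps. Extend it arbitrarily after it stops, and apply Theorem 1 with $T=\lfloor W\rfloor$. This gives
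$$\mathcal R(W)\ge(1-\delta)^2\,\frac{(\sum_ja_j)^2}{W+Dm^\circ}.$$
Let $W\to\infty$ and $\delta\to0$, and then use (2) or Theorem 2(ii). The upper bounds are (11) and Theorem 4. □

The constant also determines the schedule. For a deterministic schedule, let $\nu_j=n_j/W$ be the share of the budget spent $j$ steps before the end. Let $\nu^*$ be the probability vector proportional to $r^j$ for SRFPs, and to $\operatorname{sech}^2((j+\frac12)\tau)$ for SOPs, with $\tau$ as in (5).

**Theorem 6.** *Suppose that procedures with deterministic schedules and budgets $W\to\infty$ have worst-case mean squared error at most $((1+\varepsilon)C+o(1))\sigma^2/W$. Then*
$$\limsup_{W\to\infty}\|\nu-\nu^*\|_1\le\begin{cases}\sqrt\varepsilon&\text{for SRFPs},\\[2pt]\sqrt\varepsilon+\sqrt{2\kappa-1}/(\kappa-1)&\text{for SOPs}.\end{cases}$$

**Proof.** Take a chain of value $C'$, and put $\pi_j=a_j/\sum_ia_i$ for $j<D$ and $\pi_j=0$ otherwise. Put $\tilde\nu_j=(n_j+m^\circ1_{j<D})/(W+Dm^\circ)$. Then $\sum\tilde\nu_j\le1$ and $\|\tilde\nu-\nu\|_1\to0$.

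The first inequality of (1), with $\delta\to0$, gives $C'\sum\pi_j^2/\tilde\nu_j\le(1+\varepsilon)C+o(1)$. By the Cauchy–Schwarz inequality,
$$\|\pi-\tilde\nu\|_1^2\le\sum_j\frac{(\pi_j-\tilde\nu_j)^2}{\tilde\nu_j}\le\sum_j\frac{\pi_j^2}{\tilde\nu_j}-1\le(1+\varepsilon)\frac C{C'}-1+o(1).\tag{14}$$
For SRFPs, the chains of §4.1 have $C'\to C$ and $\pi\to\nu^*$, which finishes the proof.

For SOPs, apply Theorem 4 to the sequence (5). It yields procedures whose limiting shares are arbitrarily close to $\nu^*$. By Theorem 2(i), their relative excess over $C$ is at most
$$(1-1/\kappa)^{-2}-1=\frac{2\kappa-1}{(\kappa-1)^2},$$
plus an arbitrarily small amount. Apply (14) to these procedures and to the given ones, use the triangle inequality, and let $C'\to C$. □

As $\kappa\to\infty$, the SOP profile, rescaled by $\tau$, tends to the density $\operatorname{sech}^2$ on the half-line. This density is at a positive distance from the exponential ones. For large $\kappa$, multiplying the sample size by a fixed factor at every step is therefore not optimal, whatever the solver.

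For SRFPs, Theorem 3 supplies the two open constants. With growth factor $c=r^{-N}$, take $N$ steps per iteration; this meets the tolerance $\sigma/\sqrt{cM_k}$ asymptotically in root mean square. The choice $N=1$ is optimal. Since $(1+r)/(1-r)\ge2/\log(1/r)$, any other $N$ exceeds the optimum by a factor of at most $\frac12(\log c)(c+1)/(c-1)$.

**Table 1.** Tolerance constants and losses for SRFPs when $c=r^{-N}$.

| Growth factor $c$ | 1.1 | 2 | 4 | 10 |
|---|---|---|---|---|
| $K/\sigma$ | 0.95 | 0.71 | 0.50 | 0.32 |
| Excess work is at most | 0.1% | 4% | 16% | 41% |

## 6. Postscript

### 6.1. The Role of Dimension

The hard problem in Theorem 1 depends on the number of steps. For schedules with geometric growth, its dimension is $O(\log W)$. Some such dependence is needed. In a fixed dimension, with enough steps, one can estimate $H$ by finite differences on small samples and finish with one Newton step on the full sample. This classical one-step estimator (van der Vaart 1998, §5.7) has constant $1$. Our constants describe the regime in which learning the Jacobian is unaffordable. We do not claim that adaptive tolerances are useless on a particular low-dimensional problem.

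### 6.2. The Role of Nested Samples

The second inequality of (1) uses the fact that each step pays again for all earlier replications. Methods outside this structure can approach constant $1$ on a fixed problem. Examples are averaged stochastic approximation with fresh samples (Polyak and Juditsky 1992) and variance reduction that alternates large and small samples (Frostig et al. 2015). Thus $C$ measures the price of always working on the whole current sample path.

## 7. A Numerical Example

The figures below come from the formulas above, not from simulation. Take an SOP with $\kappa=100$. Gradient descent with step $\gamma^\circ$ is a contraction with $r=99/101$, so Theorem 3 guarantees it the constant $100$. Theorems 2 and 5 place the best possible constant between $12.7$ and $13.0$. Schedules approaching (5) come within about 2% of it.

**Table 2.** The profile $\nu^*$ for $\kappa=100$.

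| Steps before the end | 20 | 10 | 5 | 1 |
|---|---|---|---|---|
| Share of the budget | 0.4% | 3.4% | 7.9% | 11.2% |
| Growth factor to the next step | 1.25 | 1.21 | 1.13 | 1.03 |

The sample first grows by about a quarter per step. It then levels off, which gives the solver time to use the replications added last.

## 8. Summary and Concluding Remarks

For the smooth classes of §2, with nested samples and unrestricted dimension, the best asymptotic product of work and mean squared error in RA is $\sigma^2(1+r)/(1-r)$ for root finding and $\sigma^2C(\kappa)$ for optimization. Deterministic schedules attain the first constant and come arbitrarily close to the second.

Two questions remain.

(i) The SRFP procedure is optimal at every iteration, but the SOP procedure must know its budget. We have not determined the best SOP constant that one procedure can maintain at every step.

(ii) Our procedures use $r$ or $\kappa$. We do not know whether the same constants can be attained without this knowledge.

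## Appendix

**Proof of Theorem 1.** *The problem.* Identify $\mathbb R^q$, where $q=Dp$, with the $D\times p$ matrices under the Frobenius norm. Let $\eta_0\in\mathbb R^p$ be a unit vector, and let $\eta_1,\eta_2,\dots$ be i.i.d. $N(0,I/p)$. Define
$$\hat x^*=Ra\eta_0^{\mathsf T},\qquad\hat Y(x,\omega_i)=J(x-\hat x^*-a\eta_i^{\mathsf T}).$$
For SOPs, the sample objective is $\frac12\langle d,Jd\rangle$ with $d=x-\hat x^*-a\eta_i^{\mathsf T}$. Here $\zeta_i=a\eta_i^{\mathsf T}$ has second moment $1$ and fourth moment at most $3$, so the problem is in the class.

Give the procedure the rotated problem $U\hat Y(U^{\mathsf T}x,\omega)$, where $U$ is an independent Haar-distributed orthogonal map of $\mathbb R^q$. It suffices to prove (1) with probability at least $1-\delta$ jointly over $U$ and the run, since some fixed $U$ then does as well.

Since $Ja=\mu e_0$ for a scalar $\mu$, the unrotated response at step $t$ is
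$$\hat y_t=JU^{\mathsf T}x_t-\mu e_0\chi_t^{\mathsf T},\qquad\chi_t=R\eta_0+\frac1{m_t}\sum_{i\le m_t}\eta_i.$$

*Revealing the rotation.* Generate $U$ gradually. At any moment it is known on a subspace $\mathcal E$ and is conditionally a uniform isometry from $\mathcal E^\perp$ onto $(U\mathcal E)^\perp$. There are two kinds of event.

When the procedure names a point, $x_t$ or $X_t$, the preimage of its component orthogonal to $U\mathcal E$ has a uniform direction in $\mathcal E^\perp$. Generate that direction by projecting onto $\mathcal E^\perp$ a fresh matrix $G$ with i.i.d. $N(0,1/p)$ entries, and add the preimage to $\mathcal E$. Draw $G$ even if the component is zero.

When $\hat y_t$ has been computed, generate $U\hat y_t$ from its conditional law, and add $\hat y_t$ to $\mathcal E$.

The free scalar observations depend only on preimages already generated and on $\eta_1,\dots,\eta_{m_t}$. They reveal nothing further about $U$. It follows that $U^{\mathsf T}X_t$ lies in the span of $\hat y_1,\dots,\hat y_t$ and the matrices $G$. The same is true of $U^{\mathsf T}x_{t+1}$.

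*The delay.* Let $\mathcal G\subset\mathbb R^p$ be the span of the rows of all $2T$ matrices $G$. Let $\mathcal L_s=\operatorname{span}(\chi_1,\dots,\chi_s)+\mathcal G$, with $\mathcal L_s=\mathcal G$ for $s\le0$. Let $\mathcal S_t$ consist of the matrices whose row $j$ lies in $\mathcal L_{t-j}$ for each $j$.

Row $j$ of $Jx$ involves only rows $j-1,j,\dots$ of $x$, so $J\mathcal S_{t-1}\subset\mathcal S_t$. By induction, $\hat y_t\in\mathcal S_t$ and $U^{\mathsf T}X_t\in\mathcal S_t$. Therefore
$$\|X_t-x^*\|^2\ge\sum_{j<D}a_j^2\operatorname{dist}(R\eta_0,\mathcal L_{t-j})^2.\tag{15}$$

*The distance.* Put $\Delta_t=m_t-m_{t-1}$. Let $\xi_t=\Delta_t^{-1/2}\sum_{m_{t-1}<i\le m_t}\eta_i$, or an independent $N(0,I/p)$ vector if $\Delta_t=0$. The size $m_t$ is chosen before the new replications are used. Hence the $\xi_t$ and the rows of the matrices $G$ are $n=(2D+1)T$ i.i.d. $N(0,I/p)$ vectors. Collect them as the columns of $\Gamma$.

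The least singular value of $\Gamma$ is at least $1-\sqrt{n/p}-\theta$ with probability at least $1-e^{-p\theta^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Also $\mathrm E\|\Gamma^{\mathsf T}\eta_0\|^2=n/p$. So if $p$ is a large enough multiple of $n$, depending only on $\delta$, then with probability at least $1-\delta$,
$$\|\phi_0\eta_0+\Gamma\phi\|^2\ge(1-\delta)(\phi_0^2+\|\phi\|^2)\quad\text{for all }\phi_0,\phi.$$

Let $s\ge1$. Every element of $\mathcal L_s$ has the form $\psi R\eta_0+\sum_{i\le s}\psi_i\xi_i$ plus an element of $\mathcal G$, where $\sum_{i\le s}\psi_i\sqrt{\Delta_i}=\psi$. This is because each $\chi_t$ with $t\le s$ has that form. By the Cauchy–Schwarz inequality, $\sum\psi_i^2\ge\psi^2/m_s$. On the event above,
$$\operatorname{dist}(R\eta_0,\mathcal L_s)^2\ge(1-\delta)\min_\psi\big\{(1-\psi)^2R^2+\psi^2/m_s\big\}=\frac{1-\delta}{m_s+R^{-2}}.$$
The same final bound holds for $s\le0$, where $m_s=0$. With (15), this proves the first inequality of (1). The second follows from the Cauchy–Schwarz inequality and $\sum_{j<D}m_{t-j}\le W_t$. □

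**Proof of Lemma 1.** Translate so that $x^*=0$ and $\|X_0\|\le R$. The letter $L$ denotes constants independent of $T$, the dimension, and the problem in the class. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for moment norms.

Let $Z_t$ follow (7) from the same starting point, with $\bar y_m(x)$ replaced by $H(x-\bar\zeta_m)$. Then
$$Z_t=\Phi_{t0}X_0+\sum_{s=1}^t\Phi_{ts}\bar\zeta_{m_s},$$
where the matrices are deterministic and $\|\Phi_{ts}\|\le L\varrho^{t-s}$. Expanding the fourth moment gives $\|\bar\zeta_m\|_4\le L/\sqrt m$. Hence $\|Z_t\|_4\le L\varrho^{t/2}$.

*The linearization error.* Put $A_i=\nabla Y(0,\omega_i)-H$. These matrices are bounded and have mean zero. With $\bar A_m$ their average,
$$\|\bar y_m(x)-H(x-\bar\zeta_m)\|\le\|\bar A_mx\|+\tfrac12B\|x\|^2.\tag{16}$$
For a deterministic vector $x$, we have $\|\bar A_mx\|_2\le L\|x\|/\sqrt m$. For a deterministic matrix $\Phi$ and $m'\le m$, we claim that
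$$\|\bar A_m\Phi\bar\zeta_{m'}\|_2\le L\|\Phi\|/\sqrt{mm'}.\tag{17}$$
Indeed, in $\sum_{i\le m}\sum_{l\le m'}A_i\Phi\zeta_l$, the terms with $i=l$ have total norm at most $L\|\Phi\|m'$. Two terms with $i\ne l$ are orthogonal unless they involve the same pair of indices. So these terms have total norm at most $L\|\Phi\|\sqrt{mm'}$. Dividing by $mm'$ proves (17).

It follows that the right side of (16), at $m=m_t$ and $x=Z_{t-1}$, has $L^2$ norm at most $L\varrho^t$. Before the final steps, the contraction property gives
$$\|X_t-Z_t\|_2\le\varrho\|X_{t-1}-Z_{t-1}\|_2+L\varrho^t,$$
so $\|X_t-Z_t\|_2\le Lt\varrho^t$. The final steps are fixed in number and uniformly Lipschitz, so they change only the constant. Thus $\|X_T-Z_T\|_2\le LT/m_T$.

By contraction again, $\|X^*(m)-\bar\zeta_m\|\le\gamma^\circ\|\bar y_m(\bar\zeta_m)\|/(1-\varrho)$. By (16) and (17), this is $O(1/m)$ in $L^2$.

*The linear recursion.* Put $d_t=Z_t-\bar\zeta_{m_t}$. Step $t\ge2$ first adds $\bar\zeta_{m_{t-1}}-\bar\zeta_{m_t}$ to $d$. It then applies the map
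$$(d,v)\mapsto(d-\gamma_tv',\,v'),\qquad v'=\beta_tv+Hd.$$
Step $1$ applies this map to $(X_0-\bar\zeta_{m_1},0)$.

The composition of the last $j$ maps has first component $P_j(H)d-\tilde P_j(H)v$, where $P_0=1$, $\tilde P_0=0$, and
$$P_{j+1}=P_j-\lambda(\tilde P_j+\gamma^{(j)}P_j),\qquad\tilde P_{j+1}=\beta^{(j)}(\tilde P_j+\gamma^{(j)}P_j).$$
Eliminating $\tilde P_j$ gives (8). By linearity,
$$d_T=\sum_{j=1}^{T-1}P_j(H)(\bar\zeta_{n_j}-\bar\zeta_{n_{j-1}})+P_T(H)(X_0-\bar\zeta_{m_1}).$$
The last term has $L^2$ norm at most $L\varrho^T=O(1/m_T)$. □

## References

Boyd, S., P. Diaconis, J. Sun, L. Xiao. 2006. Fastest mixing Markov chain on a path. *Amer. Math. Monthly* **113** 70–74.

Byrd, R. H., G. M. Chin, J. Nocedal, Y. Wu. 2012. Sample size selection in optimization methods for machine learning. *Math. Programming* **134** 127–155.

Chen, H., B. W. Schmeiser. 2001. Stochastic root finding via retrospective approximation. *IIE Trans.* **33** 259–275.

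Chewi, S., J. de Dios Pont, J. Li, C. Lu, S. Narayanan. 2023. Query lower bounds for log-concave sampling. *Proc. FOCS*.

Curtis, F. E., Z. Khatti, D. P. Robinson. 2026. A retrospective-approximation interior-point method. arXiv:2610.38857.

Daneshmand, H., A. Lucchi, T. Hofmann. 2016. Starting small: Learning with adaptive sample sizes. *Proc. ICML*.

Davidson, K. R., S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland, 317–366.

Drori, Y., A. Taylor. 2022. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* **68** 101590.

Frostig, R., R. Ge, S. M. Kakade, A. Sidford. 2015. Competing with the empirical risk minimizer in a single pass. *Proc. COLT*.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Oper. Res.* **56** 607–617.

Grimmer, B., Q. Shen. 2026. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

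Kim, J., A. Ozdaglar, C. Park, E. K. Ryu. 2023. Time-reversed dissipation induces duality between minimizing gradient norm and function value. *Proc. NeurIPS*.

Mokhtari, A., A. Ribeiro. 2017. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. arXiv:1709.00599.

Nemirovski, A. 1992. Information-based complexity of linear operator equations. *J. Complexity* **8** 153–175.

Newton, D., R. Bollapragada, R. Pasupathy, N. K. Yip. 2021. A retrospective approximation approach for smooth stochastic optimization. arXiv:2103.04392.

Park, J., E. K. Ryu. 2022. Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML*.

Pasupathy, R. 2010. On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization. *Oper. Res.* **58** 889–901.

Pasupathy, R., P. Glynn, S. Ghosh, F. S. Hashemi. 2018. On sampling rates in simulation-based recursions. *SIAM J. Optim.* **28** 45–73.

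Polak, E., J. O. Royset. 2008. Efficient sample sizes in stochastic nonlinear programming. *J. Comput. Appl. Math.* **217** 301–310.

Polyak, B. T. 1964. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4**(5) 1–17.

Polyak, B. T., A. B. Juditsky. 1992. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

Royset, J. O., R. Szechtman. 2013. Optimal budget allocation for sample average approximation. *Oper. Res.* **61** 762–776.

Scaman, K., M. Even, B. Le Bars, L. Massoulié. 2023. Minimax excess risk of first-order methods for statistical learning with data-dependent oracles. arXiv:2307.04679.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.
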